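# Embedding based Recommender Systems in Polynomial Time: Optimal Learning Rate and Set Mixture Powered Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for recommenders built on Graph Convolution Networks (GCNs) decay as $m^{-1/2}$ in the number $m$ of interactions. They do not say whether an efficient algorithm can rank as well as the best model in the class. We study this question for the pairwise ranking error, with no assumption on the interaction distribution and no bound on norms or margins. For $n$ users and items and each $d\ge3$, one semidefinite program comes within $O_d((n/m)^{1/d})$ of every recommender with $d$-dimensional embeddings. Under the Kesten–Stigum conjecture for block models, no polynomial-time learner has a better rate. Accuracy $\varepsilon$ therefore costs $\Theta_d(n/\varepsilon^d)$ interactions in polynomial time, although $O(nd/\varepsilon^2)$ suffice statistically. The program, Set Mixture (SMix), constrains the mixed embedding of every set of items. Under the same conjecture, it is optimal up to a square root for every model class closed under copying users and items.

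## 1 Introduction

Most collaborative filtering models embed users and items in $\mathbb R^d$ and rank by inner product. A learning guarantee for such a model should say how many interactions are needed before a feasible training procedure ranks nearly as well as the best embeddings. Existing guarantees either ignore the cost of training or restrict the embeddings and the data.

**GCN-based Recommendation.** NGCF [3] and LightGCN [4] compute embeddings by propagation on the interaction graph. They are trained to place an observed item above a uniformly sampled one [2]. Our starting point is [1], which bounds the generalization gap of such networks for Lipschitz pairwise losses, with a fixed graph and fixed input features. Its bound has order $\mathcal C^{2L}d/\sqrt m$ up to logarithms, where $L$ is the depth and $\mathcal C$ depends on the weights and the graph normalization. That paper also proposes Item Mixture (IMix), which trains on convex combinations of item embeddings, and analyzes it by a Taylor approximation. Neither result compares the ranking error of an efficiently trained model with the best error in its class.

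**Learning Guarantees for Low-rank Models.** Counting sign patterns gives distribution-free bounds for rank-$d$ matrices from nearly linearly many samples [5], but no efficient learner. Efficient convex methods compete with matrices of bounded norm [6, 7, 8] or assume a generative model [9]. A norm bound is a real restriction, since sign patterns of rank three can force polynomially small margins [10]. To our knowledge, no polynomial-time learner was known to compete with all rank-$d$ rankings from $O(n)$ interactions. Gaps between statistical and efficient rates are known, conditionally or in restricted models, for sparse halfspaces [11] and graphon estimation [12].

Our proofs use several earlier ideas. Halfspace containers were introduced in [13], and we construct them from cuttings [14, 15]. Our chaining and oscillating test functions follow the methods used for the discrepancy of halfspaces [16]. One-sided approximation appears in reliable learning [17]. Turning the dual of a relaxation into a hard instance follows [18, 19].

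**Contributions and paper structure.** We prove three results.

1) In Section 3.1, we approximate the loss matrix of any rank-$d$ recommender from one side by a matrix whose factorization norm does not depend on the numbers of users and items.

2) In Section 3.2, we determine the polynomial-time learning rate, $(n/m)^{1/d}$, up to constants depending on $d$. The upper bound is unconditional. The lower bound assumes the Kesten–Stigum conjecture and applies to learners of any form.

3) In Section 4, we present SMix. We also characterize, under the same conjecture, the classes closed under copying that can be learned efficiently from $O(n)$ interactions. SMix learns all of them.

Section 5 lists open problems, and the appendix contains the proofs.

## 2 Preliminary

### 2.1 Problem Formulation

Let $\mathcal U$ and $\mathcal I$ be finite sets of users and items, with $N=|\mathcal I|$ and $n=|\mathcal U|+N$. The training set $S_m$ consists of $m\ge n$ independent draws from an arbitrary distribution $P$ on $\mathcal U\times\mathcal I$. For a score matrix $f\in\mathbb R^{\mathcal U\times\mathcal I}$, define

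$$\ell_f(u,i)=\frac1N\sum_{j\in\mathcal I}\Big(\mathbf 1[f(u,j)>f(u,i)]+\tfrac12\mathbf 1[f(u,j)=f(u,i)]\Big),\qquad \mathcal L(f)=\mathbb E_{P}\,\ell_f(u,i).$$

Thus $\mathcal L$ is the pairwise error against a uniform negative item, or one minus the AUC. Without ties, the item in position $k$ has loss $(k-\frac12)/N$. Every row of $\ell_f$ has mean $\frac12$.

A learner outputs a *policy* $\pi$, which assigns each user an efficiently samplable distribution over rankings. Its risk $\mathcal L(\pi)$ averages over this randomness. Its *excess risk* over a class $\mathcal F$ is $\mathcal L(\pi)-\inf_f\mathcal L(f)$, where $f$ ranges over the members of $\mathcal F$ on $\mathcal U\times\mathcal I$.

For an integer $\Delta\ge1$, a learner *attains $\varepsilon$ at density $\Delta$* if, given $m=\Delta n$ samples, its excess risk is at most $\varepsilon$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $\mathcal U,\mathcal I,P$.

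### 2.2 GCN-based Recommendation

A GCN recommender produces final representations $\boldsymbol e_u,\boldsymbol e_i\in\mathbb R^d$ and scores $f(u,i)=\boldsymbol e_u^T\boldsymbol e_i$. It therefore belongs to

$$\mathcal F_d=\{f:\operatorname{rank}f\le d\},$$

whatever its depth, weights, activation and graph. The graph may be built from $S_m$.

Conversely, LightGCN with even depth $L$ and equal layer weights multiplies its trainable embeddings by $\frac1{L+1}\sum_{l=0}^L\tilde{\boldsymbol A}^l$. This matrix is invertible, because $\tilde{\boldsymbol A}$ is symmetric and $1+x+\dots+x^L$ has no real root. Its class is thus exactly $\mathcal F_d$.

We call a class of score matrices *closed* if it is preserved by copying, deleting and relabeling rows and columns. Each $\mathcal F_d$ is closed.

## 3 Learning Guarantee for GCN-based Recommender Systems

Section 3.1 bounds the complexity of rank-$d$ rankings, and Section 3.2 derives the optimal rate. Throughout, $c_d$ and $C_d$ are positive constants depending only on $d$, which may change between occurrences.

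### 3.1 One-sided Approximation of Rankings

The factorization norm $\gamma_2(W)$ is the least $\rho$ such that $W(u,i)=\boldsymbol a_u^T\boldsymbol b_i$ for vectors of any dimension with all squared norms at most $\rho$.

In any ranking, a set $A$ of items has mean loss at least $|A|/(2N)$. We call $W$ *$\delta$-admissible* if there is a matrix $Y\ge0$, with all row means at most $\delta$, such that

$$\frac1{|A|}\sum_{i\in A}\big(W(u,i)+Y(u,i)\big)\ge\frac{|A|}{2N}\qquad\text{for all }u\in\mathcal U,\ \emptyset\ne A\subseteq\mathcal I.\tag{1}$$

**Lemma 1 (One-sided approximation).** *Let $d\ge3$, $f\in\mathcal F_d$ and $\eta\in(0,1]$. There is a $0$-admissible $W$ with*

$$W\le\ell_f+\eta\quad\text{entrywise},\qquad \gamma_2(W)\le C_d\,\eta^{-(d-2)/2}.$$

**Remark 1.** The matrix $W$ may be far below $\ell_f$ on some entries, and $P$ may concentrate there. This does no harm. Admissibility ensures that some policy has loss at most $W$ on every entry, so that policy outperforms $f$ on those entries. This is why no margin is needed.

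### 3.2 Optimal Rate in Polynomial Time

For a $k\times k'$ matrix $g$, write $\operatorname{av}(g)$ for its mean entry and $\|g\|=\sigma_{\max}(g)/\sqrt{kk'}$. Call $g$ *centered* if all its row and column sums vanish. Define the *hidden advantage* of a class by

$$H_{\mathcal F}(t)=\sup\{-\operatorname{av}(g\,\ell_f):\ f\in\mathcal F,\ g\ge-1\text{ centered},\ \|g\|\le t\},$$

where the product is entrywise. If $P\propto1+g$, then $\mathcal L(f)=\frac12+\operatorname{av}(g\ell_f)$. So $H_{\mathcal F}(t)$ is the largest gain over random ranking on a distribution whose nontrivial singular values are at most $t$.

**Lemma 2.** *For $d\ge3$ and $t\in(0,1]$, we have $c_dt^{2/d}\le H_{\mathcal F_d}(t)\le C_dt^{2/d}$.*

Only our hardness statements use the following conjecture.

**Assumption KS (Kesten–Stigum conjecture).** Fix $D>0$ and a symmetric centered $k\times k$ matrix $G>-1$ with $D\|G\|^2<1$. Give $n$ vertices independent uniform labels $\sigma_v\in[k]$, and join $v,w$ independently with probability $D(1+G(\sigma_v,\sigma_w))/n$. Then no randomized polynomial-time test distinguishes this graph from the Erdős–Rényi graph $\mathbb G(n,D/n)$ with both error probabilities tending to zero.

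This threshold was predicted in [20]. Kunisky [21, Theorems 1.14 and 1.16] proves that below it, no polynomial of degree $O(n/\log n)$ strongly separates the two distributions.

**Lemma 3.** *Under Assumption KS, let $\mathcal F$ be closed and $H=H_{\mathcal F}(\Delta^{-1/2})>0$. No polynomial-time learner attains $H/32$ over $\mathcal F$ at density $\Delta$.*

**Theorem 1 (Optimal learning rate).** *Let $d\ge3$.*

*(a) With probability at least $1-2e^{-n}$, the polynomial-time algorithm SMix of Section 4, run with $\delta=0$, returns a policy satisfying*

$$\mathcal L(\hat\pi)\le\min_{f\in\mathcal F_d}\mathcal L(f)+C_d\Big(\frac nm\Big)^{1/d}.$$

*(b) Under Assumption KS, for every $\Delta\ge1$, no polynomial-time learner attains $c_d\Delta^{-1/d}$ over $\mathcal F_d$ at density $\Delta$.*

*(c) Without a limit on running time, excess risk $C\sqrt{dn/m}$ is achievable with probability at least $1-e^{-n}$, where $C$ is an absolute constant.*

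**Remark 2.** Part (c) is the standard counting bound, as in [5], and is included for comparison. Parts (a) and (b) show that efficient learning needs $\Theta_d(\varepsilon^{-d})$ interactions per node. The algorithm does not take $d$ as input, so its running time is independent of $d$, and (a) holds for all $d\ge3$ simultaneously. Its output need not be a $d$-dimensional model.

**Role of graph normalization and activation.** Part (a) competes with every GCN of output dimension $d$. No factor such as $\mathcal C^{2L}$ appears, even for unnormalized graphs and unbounded weights.

**Role of embedding dimension.** Statistically, $d$ multiplies the sample size. In polynomial time, it is the exponent. Under Assumption KS, no efficient choice of architecture, surrogate loss or augmentation, including IMix, restores the rate $m^{-1/2}$ over all distributions.

## 4 Set Mixture Powered Recommendation

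IMix uses mixtures of two item embeddings as training data. We instead constrain the mixture $\bar{\boldsymbol b}_A=|A|^{-1}\sum_{i\in A}\boldsymbol b_i$ of every item set $A$, and read $\boldsymbol a_u^T\boldsymbol b_i$ as a predicted position. Given a rational $\delta\ge0$ and $\lambda=5\sqrt{n/m}$, SMix solves

$$\begin{aligned}\min\quad&\frac1m\sum_{(u,i)\in S_m}(\boldsymbol a_u^T\boldsymbol b_i)_++\lambda\rho\\ \text{s.t.}\quad&\boldsymbol a_u^T\bar{\boldsymbol b}_A+\frac1{|A|}\sum_{i\in A}Y(u,i)\ge\frac{|A|}{2N}\quad\text{for all }u\text{ and }A\neq\emptyset,\\ &\|\boldsymbol a_u\|_2^2,\ \|\boldsymbol b_i\|_2^2\le\rho,\qquad Y\ge0,\qquad \frac1N\sum_iY(u,i)\le\delta.\end{aligned}\tag{2}$$

Here $x_+=\max(x,0)$ and the vectors lie in $\mathbb R^n$. The program is convex in their Gram matrix. When $\delta=0$, all predicted positions are positive, and the data term equals $\frac1m\sum_u\boldsymbol a_u^T\sum_i\boldsymbol R_{ui}\boldsymbol b_i$, where $\boldsymbol R$ counts interactions. The data then enter through a single graph convolution.

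Let $\hat W(u,i)=\boldsymbol a_u^T\boldsymbol b_i$ and $\hat Y$ be feasible and within $1/m$ of optimal. For each user, SMix finds a distribution over rankings whose expected loss is at most $\hat W+\hat Y$ on every item. It samples from this distribution and moves the items with $\hat Y(u,i)>\sqrt\delta$ to the front.

**Lemma 4.** *SMix runs in polynomial time. With probability at least $1-2e^{-n}$, every $\delta$-admissible $W$ satisfies*

$$\mathcal L(\hat\pi)\le\mathbb E_PW_++2\lambda\gamma_2(W)+2\sqrt\delta+\frac1m.$$

The slack $\delta$ lets the same program handle classes with no geometric structure.

**Theorem 2 (Every closed class).** *Let $\mathcal F$ be closed and $t=\Delta^{-1/2}$. For a suitable $\delta$ depending only on $\mathcal F$ and $\Delta$, SMix attains*

$$300\sqrt{H_{\mathcal F}(t)+t}$$

*at density $\Delta$. Under Assumption KS, two further statements hold.*

*(a) If any polynomial-time learner attains $\varepsilon\ge0$ at density $\Delta$, then SMix attains $300\sqrt{32\varepsilon+t}$ at the same density.*

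*(b) Every $\varepsilon>0$ is attainable in polynomial time at some density if and only if $H_{\mathcal F}(t)\to0$ as $t\to0$.*

**Remark 3.** Theorem 2 covers nonlinear scoring functions and any competing training procedure. Under Assumption KS, the only obstacle to efficient learning from linearly many interactions is a ranking advantage that persists while the nontrivial singular values of the interaction distribution tend to zero.

## 5 Conclusion and Future Work

Every embedding recommender of fixed dimension can be matched in polynomial time from linearly many interactions. The rate is $(n/m)^{1/d}$, and it is optimal under the Kesten–Stigum conjecture.

Three questions remain. First, this worst-case rate is very slow at practical dimensions, and our hard distributions are misspecified. It would be useful to identify weak conditions on $P$ that restore $m^{-1/2}$. Second, the sharp rates for Recall@$K$ and NDCG@$K$ are not determined here. Third, we do not know whether the square root in Theorem 2 is necessary.

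## Notations

The uniform distribution on $\mathcal I$ is $q$. A *factorization* is a Gram matrix of vectors $\{\boldsymbol a_u\}\cup\{\boldsymbol b_i\}$. Factorizations form a convex set, on which $W(u,i)=\boldsymbol a_u^T\boldsymbol b_i$ and the squared norms are linear functions.

## A Proof of Lemma 1

We use one published result and an elementary form of the minimax principle.

**Lemma A.1 (Cuttings [14, 15]).** *Let $\mu$ be a probability distribution on finitely many hyperplanes in $\mathbb R^d$, and let $\theta\in(0,1]$. Then $\mathbb R^d$ can be covered by at most $C_d\theta^{-d}$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one simplex have mass at most $\theta$.*

**Lemma A.2.** *Let $\varphi_1,\dots,\varphi_r$ be nonnegative affine functions on a convex set $\mathcal K$. Suppose that for every positive rational probability vector $w$, some point of $\mathcal K$ has $\sum_jw_j\varphi_j\le1$. Then some point has $\varphi_j<2$ for all $j$.*

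*Proof.* Otherwise the convex set $\varphi(\mathcal K)$ misses $(-\infty,2)^r$. Separation gives a probability vector $w^*$ with $\sum_j w_j^*\varphi_j\ge2$ on $\mathcal K$. Any positive rational probability vector $w\ge\frac23w^*$ contradicts the hypothesis. □

*Proof of Lemma 1.*

**Step 1: Removing ties.** Write $f(u,i)=\boldsymbol e_u^T\boldsymbol e_i$. Replace each zero user vector by a nonzero vector with a fair random sign. Add independent noise, uniform in a sufficiently small ball, to the item vectors.

Strict comparisons are preserved, and each tie between distinct items is broken fairly. Hence $\ell_f$ is a convex combination of loss matrices of tie-free members of $\mathcal F_d$. The conclusion is preserved by convex combinations, so we may assume that $f$ has no ties. Let $T(u,K)$ be the top $K$ items of user $u$. Then

$$\ell_f(u,i)=\frac1{2N}+\frac1N\sum_{K=1}^{N-1}\mathbf 1[i\notin T(u,K)].\tag{3}$$

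**Step 2: Containers.** Let $\mu$ be a distribution on $\mathcal I$ and $\theta\in(0,1]$. We construct at most $C_d\theta^{-d}$ sets such that each top set $T$ lies in one of them, $V$, with $\mu(V\setminus T)\le\theta$. We call $V$ a container for $T$.

By a small perturbation and a positive rescaling, assume $\boldsymbol e_u=(\boldsymbol w_u,\pm1)$, and treat the two signs separately. Item $i$ defines the hyperplane

$$\{(\boldsymbol w,\tau)\in\mathbb R^d:\ (\boldsymbol w,\pm1)^T\boldsymbol e_i=\tau\}.$$

Apply Lemma A.1. For each simplex $Q$, let $V(Q)$ consist of the items satisfying $(\boldsymbol w,\pm1)^T\boldsymbol e_i>\tau$ somewhere in the interior of $Q$.

The points $(\boldsymbol w,\tau)$ that strictly separate $T$ from its complement, with $T$ above the threshold, form a nonempty open set. This set meets the interior of some $Q$. Then $T\subseteq V(Q)$, and the hyperplane of every item in $V(Q)\setminus T$ meets that interior. This proves the claim.

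**Step 3: A chain of containers.** Set $J=\lceil\log_2(2/\eta)\rceil$. If $2^J>4N$, decrease $J$ until $2N<2^J\le4N$. Put $s=\lfloor2N2^{-J}\rfloor$. In both cases $s/N\le\eta$.

Fix any distribution $\nu$ on $\mathcal I$, and let $\mu=(q+\nu)/2$. Let $\mathcal V_0=\{\mathcal I\}$. For $1\le k\le J$, let $\mathcal V_k$ be the family from Step 2 with $\theta=2^{-k}$, keeping only sets that are containers for some top set.

For each $V\in\mathcal V_k$, choose one such top set, and let the parent $V^\uparrow\in\mathcal V_{k-1}$ be a container for it. Then

$$\mu(V\triangle V^\uparrow)\le3\cdot2^{-k}.\tag{4}$$

Choose a container $V_J(u,K)\in\mathcal V_J$ for $T(u,K)$, and let $V_k(u,K)$ be its ancestor at level $k$. Summing (4) gives

$$\mu\big(V_k(u,K)\triangle T(u,K)\big)\le2^{-J}+3(2^{-k}-2^{-J})\le3\cdot2^{-k}.$$

Since $q\le2\mu$, it follows that

$$\big||V_k(u,K)|-K\big|\le6N2^{-k},\qquad |V_J(u,K)|\le K+s.\tag{5}$$

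**Step 4: Admissibility.** Define

$$W(u,i)=\frac sN+\frac1{2N}+\frac1N\sum_{K=1}^{N-1}\mathbf 1[i\notin V_J(u,K)].$$

By (3), $W\le\ell_f+\eta$. If $|A|=j$, then (5) gives

$$\sum_{i\in A}W(u,i)\ge\frac{js}N+\frac j{2N}+\frac1N\sum_{K=1}^{j-1}(j-K-s)\ge\frac{j^2}{2N}.$$

So $W$ is $0$-admissible.

**Step 5: Factorization.** For $V\in\mathcal V_k$, put

$$\alpha^k_u(V)=\frac{\#\{K:V_k(u,K)=V\}}N,\qquad\beta^k_i(V)=\mathbf 1[i\in V^\uparrow]-\mathbf 1[i\in V].$$

Telescoping gives

$$W(u,i)=\frac{2s+1}{2N}+\sum_{k=1}^J\langle\alpha_u^k,\beta_i^k\rangle.$$

The entries of $\alpha_u^k$ sum to at most one. By (5) and $2^k\le4N$, each is at most $12\cdot2^{-k}+1/N\le16\cdot2^{-k}$. Together with (4) and $\nu\le2\mu$, this yields

$$\|\alpha_u^k\|_2^2\le16\cdot2^{-k},\qquad\mathbb E_{i\sim\nu}\|\beta_i^k\|_2^2\le6\cdot2^{-k}|\mathcal V_k|\le C_d2^{k(d-1)}.$$

Rescale the two factors reciprocally so that both bounds become $C_d2^{k(d-2)/2}$. Concatenate over $k$, and add one coordinate for the constant term, which is at most $2$. Since $d\ge3$, the sum over $k$ is geometric. We obtain

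$$\max_u\|\boldsymbol a_u\|_2^2\le\rho_0,\qquad\mathbb E_\nu\|\boldsymbol b_i\|_2^2\le\rho_0,\qquad\rho_0=C_d\eta^{-(d-2)/2}.$$

Let $\mathcal K$ be the convex set of factorizations for which $W$ is $0$-admissible, $W\le\ell_f+\eta$, and $\max_u\|\boldsymbol a_u\|_2^2\le\rho_0$. This set does not depend on $\nu$, and $\nu$ was arbitrary. Lemma A.2 with $\varphi_i=\|\boldsymbol b_i\|_2^2/\rho_0$ gives a member with $\gamma_2(W)\le2\rho_0$. □

## B Proof of Lemma 2

We first remove the centering requirement.

**Lemma B.1.** *If $f\in\mathcal F$, $g\ge-1$ and $\|g\|\le t\le1$, then $-\operatorname{av}(g\ell_f)\le6(H_{\mathcal F}(t)+t)$.*

*Proof.* The row means of $g$ have root mean square at most $t$, and so do the column means. Obtain $g'$ by zeroing all rows and columns whose mean in $g$ exceeds one. This affects at most a $2t^2$ fraction of the entries, and $-g\ell_f\le1$ on each of them.

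We have $g'\ge-1$ and $\|g'\|\le t$, and all row and column means of $g'$ are at most $2$. Subtract the row and column means and add the overall mean. The resulting matrix $g''$ is centered and satisfies

$$g''\ge-6,\qquad\|g''\|\le t,\qquad\operatorname{av}|g'-g''|\le3t.$$

Applying the definition of $H_{\mathcal F}$ to $g''/6$ gives $-\operatorname{av}(g\ell_f)\le6H_{\mathcal F}(t)+3t+2t^2$. □

*Proof of Lemma 2.*

**Step 1: Upper bound.** Let $g$ be as in the definition of $H_{\mathcal F_d}(t)$, and take $W$ from Lemma 1. Admissibility gives $\operatorname{av}(W)\ge\frac12$. Cauchy–Schwarz over the coordinates of a factorization gives $|\operatorname{av}(gW)|\le t\gamma_2(W)$. Since $1+g\ge0$,

$$\tfrac12+\operatorname{av}(g\ell_f)\ge\operatorname{av}\big((1+g)(W-\eta)\big)\ge\tfrac12-\eta-t\gamma_2(W).$$

Choosing $\eta=t^{2/d}$ proves the upper bound.

**Step 2: A continuous instance.** Let users and items be uniform on

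$$x=(v,\beta)\in[-1,1]^{d-2}\times[-1,1],\qquad y=(v',\beta',z)\in[-1,1]^{d-2}\times[-d,d]\times\{0,1\}.$$

Fix a smooth function $\phi$ supported in $(-1,1)$ with $\phi^{(d-1)}(0)<0$, scaled so that $\psi=\phi^{(d)}$ satisfies $|\psi|\le1$. For $\varepsilon\in(0,1]$, put

$$s(x,y)=v^Tv'+\beta'-\beta,\qquad f=z\,s,\qquad g=z\,\psi(s/\varepsilon).$$

The score $f$ is the inner product of $(v,1,\beta)$ and $z(v',\beta',-1)$ in $\mathbb R^d$. Define $\ell_f$ using a uniform negative item.

Given $x$, the variable $s$ has constant density $1/(2d)$ on $[-1,1]$. Half of the items have score zero. Therefore, for $z=1$ and $0<|s|\le1$,

$$\ell_f(x,y)=\tfrac12\mathbf 1[s<0]+(\text{an affine function of }s\text{ depending on }x).$$

Since $\psi$ is orthogonal to affine functions,

$$-\mathbb E[g\ell_f]=-\frac1{8d}\int_{-\infty}^0\psi(s/\varepsilon)\,ds=\frac{|\phi^{(d-1)}(0)|}{8d}\,\varepsilon.\tag{6}$$

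**Step 3: Its operator norm.** For smooth compactly supported $F$ on $\mathbb R^{d-2}\times\mathbb R$, let

$$(\mathsf TF)(v,\beta)=\int\psi\Big(\frac{v^Tv'+\beta'-\beta}\varepsilon\Big)F(v',\beta')\,dv'd\beta'.$$

Its Fourier transform in $\beta$, at frequency $\tau$, equals $\varepsilon\hat\psi(-\varepsilon\tau)\hat F(\tau v,\tau)$. Plancherel's theorem and the substitution $\xi=\tau v$ give

$$\|\mathsf TF\|_2^2=\int\frac{\varepsilon^2|\hat\psi(-\varepsilon\tau)|^2}{|\tau|^{d-2}}|\hat F(\xi,\tau)|^2\,d\xi\,d\tau\le\varepsilon^d\sup_{\omega\ne0}\frac{|\hat\psi(\omega)|^2}{|\omega|^{d-2}}\,\|F\|_2^2.$$

The supremum is finite because $|\hat\psi(\omega)|\le C_d\min(1,|\omega|^d)$. Restricting to the user and item spaces and normalizing their measures shows that the kernel $g$ has operator norm at most $C_d\varepsilon^{d/2}$.

**Step 4: Discretization.** Partition each space into congruent boxes, keeping $z=0$ and $z=1$ separate. Evaluate $f$ at the box centers, and average $g$ over pairs of boxes. This gives a member of $\mathcal F_d$ and a matrix that is at least $-1$ and has norm at most $t:=C_d\varepsilon^{d/2}$.

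As the mesh tends to zero, both step functions converge uniformly. Ties between items with $z=0$ are preserved exactly, and other ties have probability zero. By dominated convergence, the discrete advantage tends to (6).

For small $t$, Lemma B.1 now gives $H_{\mathcal F_d}(t)\ge c_dt^{2/d}-t$. Since $d\ge3$, this proves the lower bound for $t\le t_0(d)$. Monotonicity of $H_{\mathcal F_d}$ extends it to $t\le1$ with a smaller constant. □

## C Proof of Lemma 3

*Proof.* Suppose a polynomial-time learner attains $H/32$. We turn it into a test that contradicts Assumption KS.

**Step 1: The block model.** Choose $f\in\mathcal F$ on $\mathcal U_0\times\mathcal I_0$ and a centered $g\ge-1$ with

$$\|g\|\le\Delta^{-1/2},\qquad a:=-\operatorname{av}(g\ell_f)>H/2.$$

Use the label set $\mathcal U_0\times\mathcal I_0$, and put

$$G\big((x,y),(x',y')\big)=\frac{g(x,y')+g(x',y)}8,\qquad D=12\Delta.$$

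Then $G$ is symmetric and centered, $G\ge-\frac14$, and $D\|G\|^2\le\frac34$.

**Step 2: The test.** Declare the first $\lfloor n/2\rfloor$ vertices to be users and the rest to be items. List the $M$ edges between the two sides in random order. Under either distribution, $2\Delta n\le M\le4\Delta n$ with probability $1-o(1)$. If this fails, answer arbitrarily.

Train on the first $\Delta n$ edges. Evaluate the loss on the next $n$ edges, drawing a fresh ranking for each. Answer "block model" if the mean loss is below $\frac12-H/64$.

**Step 3: Reduction to independent samples.** Condition on the labels and on $M\in[2\Delta n,4\Delta n]$. Let $p_{ui}$ be the edge probabilities, and define

$$P(u,i)\propto\frac{p_{ui}}{1-p_{ui}}.$$

The ordered list has exactly the law of $M$ independent draws from $P$, conditioned to be distinct. Since $\max P=O(n^{-2})$, the probability of distinctness is at least $(1-M\max P)^M$, which is bounded away from zero. Thus any event of probability $o(1)$ under independent sampling also has probability $o(1)$ for the list. It suffices to analyze independent samples.

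**Step 4: Correctness.** For the Erdős–Rényi graph, $P$ is uniform and every policy has risk $\frac12$. By Hoeffding's inequality, the test errs with probability $o(1)$.

For the block model, write $(x_v,y_v)$ for the label of $v$. By closedness, $f'(u,i)=f(x_u,y_i)$ belongs to $\mathcal F$. With probability $1-o(1)$, the label frequencies on both sides are uniform up to $o(1)$. On this event, with independent uniform labels $(x,y)$ and $(x',y')$,

$$\mathcal L(f')=\mathbb E\big[(1+G)\,\ell_f(x,y')\big]+o(1)=\frac12-\frac a8+o(1).$$

The term $g(x',y)$ contributes nothing, because it has mean zero and is independent of $(x,y')$.

Since $a>H/2$, the learned policy has risk at most $\frac12-H/32$ with probability $1-o(1)$. Hoeffding's inequality again shows that the test errs with probability $o(1)$. □

## D Proof of Theorem 1

*Proof.* (a) Apply Lemma 1 to a minimizer $f\in\mathcal F_d$, and insert the resulting $W$ into Lemma 4, which is proved independently in Appendix E.1. The excess risk is at most

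$$\eta+C_d\sqrt{n/m}\;\eta^{-(d-2)/2}+1/m.$$

Take $\eta=(n/m)^{1/d}$.

(b) Combine Lemmas 2 and 3.

(c) Pair each training interaction with an independent uniform item $j$, and minimize the empirical pairwise error over tie-free members of $\mathcal F_d$. By Step 1 of Appendix A, these include a population minimizer.

The loss is determined by the sign of $\boldsymbol e_u^T(\boldsymbol e_j-\boldsymbol e_i)$, apart from the case $j=i$, where it does not depend on the model. Signs of quadratic polynomials in $nd$ parameters form a class of VC dimension $O(nd)$ [22, Chapter 8]. The uniform convergence bound for VC classes [22, Chapter 4] gives the claim. □

## E Proofs of Section 4

### E.1 Proof of Lemma 4

*Proof.*

**Step 1: Solving the program.** The constraints (1) can be separated by sorting each row. The choice $W\equiv1$ has objective $1+\lambda$, so we may impose $\rho\le4+1/\lambda$. We omit $Y$ when $\delta=0$.

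The Gram matrix $\mathbf 1\mathbf 1^T+\boldsymbol I$, with $\rho=3$ and $Y\equiv\delta/2$, is an explicit interior point of the resulting bounded convex set. The ellipsoid method [23] therefore finds a feasible point within $1/m$ of optimal in polynomial time.

**Step 2: Constructing the policy.** Let $x$ be a row of $\hat W+\hat Y$. We claim that $x$ dominates a convex combination of loss vectors of rankings.

Otherwise, separation gives $w\ge0$ with $w^Tx<w^Tr$ for every such loss vector $r$. Write $w=\sum_jc_j\mathbf 1_{A_j}$ with $c_j\ge0$ and nested sets $A_j$. The ranking by decreasing $w$ places each $A_j$ at the top. Its loss vector satisfies

$$w^Tr=\sum_jc_j\frac{|A_j|^2}{2N}\le w^Tx$$

by (1), a contradiction. The convex combination can be computed by a linear program over doubly stochastic matrices, followed by a Birkhoff decomposition.

At most $\sqrt\delta N$ items are then moved to the front. Each has loss at most $\sqrt\delta$. Every other item has $\hat Y\le\sqrt\delta$ and moves back by at most $\sqrt\delta N$ positions. Hence

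$$\mathcal L(\hat\pi)\le\mathbb E_P\hat W_++2\sqrt\delta.\tag{7}$$

**Step 3: Uniform convergence.** We follow [6]. By Grothendieck's inequality, $\{\gamma_2\le1\}$ lies in $1.783$ times the convex hull of the rank-one sign matrices, of which there are at most $2^n$. By Massart's lemma, its Rademacher complexity is at most $1.783\sqrt{2n\ln2/m}$.

Apply symmetrization, contraction for $x\mapsto x_+$, and McDiarmid's inequality [24] in each direction. With probability at least $1-2e^{-n}$, every $W$ in this ball satisfies

$$|\mathbb E_PW_+-\mathbb E_{S_m}W_+|\le\big(3.566\sqrt{2\ln2}+2^{-1/2}\big)\sqrt{n/m}\le\lambda.$$

By homogeneity, the deviation is at most $\lambda\gamma_2(W)$ for every $W$. For any $\delta$-admissible $W$, near-optimality now gives

$$\begin{aligned}\mathbb E_P\hat W_+&\le\mathbb E_{S_m}\hat W_++\lambda\gamma_2(\hat W)\\&\le\mathbb E_{S_m}W_++\lambda\gamma_2(W)+1/m\\&\le\mathbb E_PW_++2\lambda\gamma_2(W)+1/m.\end{aligned}$$

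Combining this with (7) proves the lemma. □

### E.2 Proof of Theorem 2

*Proof.* The bound is trivial if $H_{\mathcal F}(t)+t\ge\frac12$. Otherwise, choose a rational $h$ with $H_{\mathcal F}(t)+t\le h\le\frac12$. Fix $f\in\mathcal F$. We construct a $56h$-admissible $W\le\ell_f$ with $\gamma_2(W)\le28\sqrt h/t$.

**Step 1: Weighted duality.** Let $p$ and $\nu$ be positive rational distributions on users and items. Write $\ell^\nu$ for the loss matrix of $f$ with negatives drawn from $\nu$. Let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$ be the spectral and nuclear norms after multiplying entry $(u,i)$ by $\sqrt{p(u)\nu(i)}$.

With expectations under $p\times\nu$, the minimax theorem gives

$$\begin{aligned}\min_{W\le\ell^\nu}\big\{\mathbb E[\ell^\nu-W]+t\|W\|_{\rm tr}\big\}&=\max_{\|g\|_{\rm op}\le t}\ \inf_{Y\ge0}\ \mathbb E\big[(1+g)Y-g\ell^\nu\big]\\&=\max_{\|g\|_{\rm op}\le t,\ g\ge-1}-\mathbb E[g\ell^\nu]\ \le\ 6h.\end{aligned}\tag{8}$$

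Here we substituted $Y=\ell^\nu-W$. The exchange is valid because $g$ ranges over a compact convex set. For the last inequality, copy rows and columns in proportion to $p$ and $\nu$, and apply Lemma B.1.

**Step 2: Returning to uniform negatives.** Given positive rational distributions $p$ and $\nu_0$, apply (8) with $\nu=(1-h)q+h\nu_0$. Let $W_0$ be a minimizer, and put $W=W_0-h$. Since $|\ell^\nu-\ell_f|\le h$ and $q\le2\nu$,

$$W\le\ell_f,\qquad\mathbb E_{p\times q}[\ell_f-W]\le12h+2h=14h.$$

The weighted singular value decomposition factors $W_0$ with

$$\mathbb E_p\|\boldsymbol a_u\|_2^2=\mathbb E_\nu\|\boldsymbol b_i\|_2^2\le6h/t.$$

In particular, $\mathbb E_{\nu_0}\|\boldsymbol b_i\|_2^2\le6/t$. Multiply the user vectors by $h^{-1/4}$ and the item vectors by $h^{1/4}$, and append the coordinates $\sqrt h$ and $-\sqrt h$ respectively. This factors $W$ with

$$\mathbb E_p\|\boldsymbol a_u\|_2^2,\ \ \mathbb E_{\nu_0}\|\boldsymbol b_i\|_2^2\ \le\ \rho_0:=7\sqrt h/t.$$

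**Step 3: Uniform bounds.** Apply Lemma A.2 to the factorizations with $W\le\ell_f$, using

$$\varphi_u=\frac12\Big(\frac{\|\boldsymbol a_u\|_2^2}{\rho_0}+\frac{\mathbb E_{i\sim q}[\ell_f(u,i)-W(u,i)]}{14h}\Big),\qquad\varphi_i=\frac{\|\boldsymbol b_i\|_2^2}{\rho_0}.$$

Its hypothesis follows from Step 2, with $p$ and $\nu_0$ the normalized user and item weights. We obtain $W\le\ell_f$ with $\gamma_2(W)\le4\rho_0$, such that every row of $Y=\ell_f-W$ has mean at most $56h$. The matrix $W+Y=\ell_f$ satisfies (1), since it is the expected loss under random tie-breaking. So $W$ is $56h$-admissible.

**Step 4: Conclusion.** Run SMix with $\delta=56h$. Since $W_+\le\ell_f$ and $\lambda=5t$, Lemma 4 bounds the excess risk by

$$280\sqrt h+2\sqrt{56h}+1/m\le296\sqrt h.$$

Taking $h$ close enough to $H_{\mathcal F}(t)+t$ proves the first assertion.

By Lemma 3, a polynomial-time learner attaining $\varepsilon$ forces $H_{\mathcal F}(t)\le32\varepsilon$, which proves (a). Together with monotonicity of $H_{\mathcal F}$, it also proves necessity in (b). Sufficiency follows from the first assertion. □
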